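# FIXED POINTS OF ORDER-PRESERVING UNIFORMLY LIPSCHITZIAN MAPPINGS AND ZEROS OF ACCRETIVE OPERATORS IN BANACH LATTICES OF FINITE COTYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an order-preserving uniformly Lipschitzian self-mapping of a closed sublattice of a Banach lattice of finite cotype has a fixed point if and only if it has a bounded orbit. The Lipschitz constant is arbitrary, and the result extends to left amenable semigroups. Consequently, in such a lattice (for instance $L^1$) with any equivalent norm, an m-accretive operator with order-preserving resolvent has a zero if and only if it satisfies a coercivity condition of Khatibzadeh and Rezaei. This criterion fails in $L^1$ without the order assumption, and in $c_0$ with it.

**Key Words and Phrases:** Accretive operator, coercivity condition, Banach lattice, finite cotype, order-preserving mapping, uniformly Lipschitzian mapping.

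**2020 Mathematics Subject Classification:** 47H06, 47H07, 47H10, 47H20, 46B42.

## 1. Introduction

**1.1. Preliminaries.** All spaces are real. A nonempty subset $C$ of a Banach lattice $X$ will be called a *sublattice* if $x\vee y$ and $x\wedge y$ belong to $C$ whenever $x,y\in C$. Convexity is not required. The whole space, the positive cone and the order intervals are examples.

For $1\le q<\infty$ and $M\ge1$, the lattice $X$ is *$q$-concave with constant $M$* if
$$\Big(\sum_{i=1}^n\|x_i\|^q\Big)^{1/q}\le M\Big\|\Big(\sum_{i=1}^n|x_i|^q\Big)^{1/q}\Big\|$$
for all finite families in $X$. A Banach lattice has *finite cotype* exactly when it is $q$-concave for some $q<\infty$. Otherwise it contains, for every $n$, almost isometric copies of $\ell_\infty^n$ spanned by disjoint positive vectors [14, Section 1.f]. Every $L^p$ with $1\le p<\infty$ has finite cotype.

We use $q$-concavity in two forms. If $Z$ is a random vector in $X$ with finitely many values, then
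$$\mathbb E\|Z\|\le M\big\|(\mathbb E|Z|^q)^{1/q}\big\|.\tag{1.1}$$
If $u_1,\dots,u_n\ge0$, then Hölder's inequality and $(\sum u_i^q)^{1/q}\le\sum u_i$ give
$$\sum_{i=1}^n\|u_i\|\le Mn^{1-1/q}\Big\|\sum_{i=1}^nu_i\Big\|.\tag{1.2}$$
By (1.2), norm-bounded monotone nets converge. In particular, the norm is order continuous.

Two classical results will be needed. A separable order continuous Banach lattice is order isometric to an ideal of some $L^1$ over a probability space, carrying a lattice norm that dominates the $L^1$ norm [14, Theorem 1.b.14]. By Komlós' theorem [12], every bounded sequence in such an $L^1$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function.

A mapping $T:C\to C$ is *order-preserving* if $x\le y$ implies $Tx\le Ty$. It is *uniformly Lipschitzian* if its iterates have a common Lipschitz constant. A semigroup $S$ is *left amenable* if there is a positive linear functional $\Lambda$ on $\ell_\infty(S)$ with $\Lambda1=1$ and $\Lambda_sf(ts)=\Lambda_sf(s)$ for all $f$ and $t$. The subscript indicates the variable on which the functional acts. Commutative semigroups are left amenable.

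Let $J$ be the normalized duality mapping of a Banach space $X$. An operator $A:X\to2^X$ is *accretive* if, whenever $y_i\in Ax_i$ for $i=1,2$, some $j\in J(x_1-x_2)$ satisfies $\langle y_1-y_2,j\rangle\ge0$. It is *m-accretive* if also $R(I+A)=X$. The resolvents $\mathcal J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are then nonexpansive self-mappings of $X$, and their fixed points are the solutions of
$$0\in Ax.\tag{1.3}$$

The next two subsections give the background and the coercivity conditions for (1.3). In Section 2 we show that, in lattices of finite cotype, order-preserving uniformly Lipschitzian actions of left amenable semigroups with bounded orbits have fixed points. We then solve (1.3) in these lattices when $\mathcal J_1$ preserves order. Section 3 contains applications and examples concerning the hypotheses.

**1.2. Some Motivations.** In both of the following settings one would like to deduce the existence of an equilibrium from a norm bound alone.

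*Fixed Point Theory.* Beginning with Goebel and Kirk [8], fixed point theorems for uniformly Lipschitzian mappings have required a small Lipschitz constant. In Hilbert space, Baillon [2] found a fixed point free example with constant $\pi/2$, and a recent preprint [15] shows that this is the exact threshold. In $L^1$ even the constant $1$ is too large. Alspach's fixed point free isometry [1] acts on a weakly compact convex set, and it preserves order.

Order-theoretic results need no Lipschitz condition, but they start from information about the order. Espínola and Wiśnicki [6] assume a point $c$ with $c\le Tc$. Carl and Heikkilä [4] also treat invariant sets with an order center, such as balls. A norm-bounded orbit does not directly provide either, and it need not be order bounded. For linear contractions $P$ of $L^1$, Lin and Sine [13] proved that $x\mapsto Px+y$ has a fixed point if its orbits are bounded. Theorem 2.1 gives this conclusion for nonlinear order-preserving mappings with any uniform Lipschitz constant. To our knowledge it is new even in $L^2$.

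*Evolution Equations of Accretive Type.* The zeros of an m-accretive operator $A$ are the stationary solutions of
$$u'(t)+Au(t)\ni0,\qquad t\ge0.\tag{1.4}$$
Scalar conservation laws and porous medium equations lead to operators that are accretive in $L^1$ and obey a comparison principle, so that their resolvents preserve order [3]. Indeed, an integral-preserving self-mapping of $L^1$ is nonexpansive exactly when it preserves order [5]. It is therefore natural to seek a criterion for (1.3) that uses order in place of reflexivity.

**1.3. Coercivity Conditions.** Kirk and Schöneberg [11] and Reich and Torrejón [18] obtained zeros from boundary or growth conditions, assuming a fixed point property of the space. García-Falset and Reich [7] studied necessary and sufficient conditions, including a characterization in $L^1$. Khatibzadeh and Rezaei [10] adapted the conditions of [21] for monotone operators and introduced (A″) and (B″) below. We make the choice of duality functional explicit and add two related conditions.

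**Definition 1.1** For an m-accretive operator $A$, consider the following conditions.

- **(A″)** There are $\rho>0$ and $z\in X$ with this property. To each $x\in D(A)$ with $\|x-z\|>\rho$ corresponds $\bar x\in D(A)$ with $\|\bar x-z\|<\frac12\|x-z\|$, such that every $y\in Ax$ satisfies $\langle y,j\rangle\ge0$ for some $j\in J(x-\bar x)$.
- **(B″)** The same holds with the last requirement replaced by: some $\bar y\in A\bar x$ satisfies $\langle\bar y,j\rangle>0$ for all $j\in J(x-\bar x)$.
- **(C)** There are a bounded sequence $(x_n)$ and $y_n\in Ax_n$ with $y_n\to0$.
- **(D)** Equation (1.4) has a bounded mild solution.

**Proposition 1.2** *Let $A$ be m-accretive in an arbitrary Banach space. Then*
$$A^{-1}(0)\neq\emptyset\ \Longrightarrow\ (\mathrm A''),\qquad(\mathrm B'')\ \Longrightarrow\ (\mathrm A'')\ \Longrightarrow\ (\mathrm C).$$
*Under* (B″) *the set $A^{-1}(0)$ is bounded. Under* (C) *or* (D) *the orbits of $\mathcal J_1$ are bounded.*

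*Proof.* The arguments concerning (A″) and (B″) are those of [10]. If $0\in Ap$, take $z=\bar x=p$ in (A″). Under (B″), let $\|x-z\|>\rho$ and $y\in Ax$. Accretivity gives $j\in J(x-\bar x)$ with $\langle y,j\rangle\ge\langle\bar y,j\rangle>0$. Thus (A″) holds and $x$ is not a zero.

Assume (A″) and put $x=\mathcal J_\lambda z$, so that $(z-x)/\lambda\in Ax$. If $\|x-z\|>\rho$, then for a suitable $j\in J(x-\bar x)$,
$$0\le\langle z-x,j\rangle\le\|z-\bar x\|\,\|x-\bar x\|-\|x-\bar x\|^2.$$
Hence $\|x-z\|\le2\|\bar x-z\|$, a contradiction. So $\|\mathcal J_\lambda z-z\|\le\rho$, and letting $\lambda\to\infty$ gives (C).

Under (C), put $\varphi(w)=\limsup_n\|x_n-w\|$. Since $x_n=\mathcal J_1(x_n+y_n)$, we have $\varphi(\mathcal J_1w)\le\varphi(w)$.

Under (D), let $u$ be a bounded mild solution and put $\varphi(w)=\limsup_{t\to\infty}\frac1t\int_0^t\|u(\tau)-w\|\,d\tau$. Bénilan's integral inequality [3, Chapter 4] implies, for $y\in Ax$,
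$$\|u(t)-x\|\le\|u(0)-x\|+\int_0^t\big(\|u(\tau)-x-y\|-\|u(\tau)-x\|\big)\,d\tau.$$
Thus $\varphi(x)\le\varphi(x+y)$, which again means $\varphi(\mathcal J_1w)\le\varphi(w)$. In both cases the sublevel sets of $\varphi$ are bounded, and so are the orbits. ∎

The difficulty is to pass from these bounds to a zero. Theorem 2.1 of [10] asserts that this is possible in separable reflexive spaces. In the limit argument given there, the candidate zero depends on the test point, so maximality cannot be applied as written. The assertion does follow from the fixed point theorem for reflexive spaces announced in [17], applied to a sublevel set of $\varphi$. We use neither result. Neither covers $L^1$, where the criterion is false for general m-accretive operators (Example 3.4).

## 2. Main results

We first prove a fixed point theorem and then apply it to the resolvent.

**Theorem 2.1** *Let $X$ be a Banach lattice that is $q$-concave with constant $M$, where $q<\infty$, and let $C\subset X$ be a closed sublattice. Let $S$ be a left amenable semigroup and $L\ge1$. Suppose that $T_s:C\to C$, $s\in S$, are order-preserving mappings with $T_{st}=T_sT_t$ and*
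$$\|T_sx-T_sy\|\le L\|x-y\|\qquad(s\in S,\ x,y\in C).$$
*Then the $T_s$ have a common fixed point if and only if some orbit $\{T_sx:s\in S\}$ is bounded. In that case, for every $x\in C$ there is a common fixed point $p$ with*
$$\|p-x\|\le K\sup_{s\in S}\|T_sx-x\|,\tag{2.1}$$
*where $K$ depends only on $q$, $M$ and $L$.*

We regard an orbit as a random vector and take infima and suprema of independent copies alternately. After three rounds the result is concentrated near one point, whose orbit leads to a point with smaller displacement. The alternation is borrowed from the amplification method of Moore and Shannon [16] and Valiant [20] for Boolean circuits. Shrinking orbits geometrically, and using invariant means to do so, are familiar from [8, 9, 15].

Consider the real functions on $C$ that are bounded on bounded sets. A *mean on $C$* is a linear functional $\mu$ on this space such that, for some nonempty bounded $B\subset C$,
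$$\inf_Bf\le\mu f\le\sup_Bf\quad\text{for all }f.$$
We say that $B$ carries $\mu$. Define the means $\mu\vee\nu$ and $\mu\wedge\nu$ by
$$(\mu\vee\nu)f=\mu_x\nu_yf(x\vee y),\qquad(\mu\wedge\nu)f=\mu_x\nu_yf(x\wedge y).$$
These operations are associative, and we write $\mu^{\vee k}$ and $\mu^{\wedge k}$ for their powers. Fubini's theorem fails for means, and we never interchange two of them.

Write $\mu\preceq\nu$ if $\mu f\le\nu f$ for every increasing $f$. Replacing one factor at a time shows that both operations preserve $\preceq$. Also $\mu\wedge\nu\preceq\mu\preceq\mu\vee\nu$. Finally, put
$$|\mu|=\mu_x\|x\|,\qquad|\mu|_+=\mu_x\|x^+\|,\qquad|\mu|_-=\mu_x\|x^-\|.$$
Then $|\mu|_\pm\le|\mu|\le|\mu|_++|\mu|_-$. If $\mu\preceq\nu$, then $|\mu|_+\le|\nu|_+$ and $|\mu|_-\ge|\nu|_-$.

In the three lemmas below, the notation and hypotheses are those of Theorem 2.1. The first shows that a few infima make a subsequent large supremum inexpensive.

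**Lemma 2.2** *For every mean $\mu$ on $C$ and all integers $m\ge2q$ and $k\ge1$,*
$$\big|(\mu^{\wedge m})^{\vee k}\big|_+\le2Mk^{1/m}|\mu|_+,\qquad\big|(\mu^{\vee m})^{\wedge k}\big|_-\le2Mk^{1/m}|\mu|_-.$$

*Proof.* The reflection $x\mapsto-x$ reduces the second inequality to the first. Let $d=km$, and split $\{1,\dots,d\}$ into consecutive blocks $I_1,\dots,I_k$ of length $m$. Put
$$F_d(x_1,\dots,x_d)=\Big\|\bigvee_{i=1}^k\bigwedge_{l\in I_i}x_l^+\Big\|,\qquad F_{h-1}(x_1,\dots,x_{h-1})=\mu_xF_h(x_1,\dots,x_{h-1},x).$$
We must estimate the number $F_0$. Fix $\varepsilon>0$.

**Step 1. Finitely supported measures.** Let $B$ carry $\mu$. By separation in $\mathbb R^n$, the values of $\mu$ on finitely many functions can be approximated by those of a finitely supported probability measure on $B$. Choose such measures $\pi_1,\pi_2,\dots$ successively, with $\int\|x^+\|\,d\pi_j\le|\mu|_++\varepsilon$ and
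$$\Big|\int F_h\,d(\pi_{j_1}\otimes\dots\otimes\pi_{j_h})-\int F_{h-1}\,d(\pi_{j_1}\otimes\dots\otimes\pi_{j_{h-1}})\Big|\le\frac\varepsilon d$$
for $1\le h\le d$ and $j_1<\dots<j_h$. This is possible because only finitely many conditions have $j_h=j$, and each asks $\pi_j$ to approximate $\mu$ on a function determined by the earlier measures. Summing over $h$, we obtain
$$F_0\le\int F_d\,d(\pi_{j_1}\otimes\dots\otimes\pi_{j_d})+\varepsilon\qquad(j_1<\dots<j_d).\tag{2.2}$$
The vectors $e_j=\int x^+\,d\pi_j$ satisfy $\|e_j\|\le|\mu|_++\varepsilon$. This bound and (2.2) survive passage to a subsequence of $(\pi_j)$. By multilinearity they also survive averaging over successive disjoint blocks.

**Step 2. Choice of the indices.** The supports of the $\pi_j$ generate a separable closed vector sublattice $X_0$. Represent it as an ideal of $L^1(\Omega)$, as in Subsection 1.1. By order continuity, almost everywhere convergence dominated by an element of $X_0$ implies norm convergence.

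Apply Komlós' theorem to $(e_j)$ and then average over dyadic blocks. We may thus assume that $e_j\to u$ almost everywhere. The functions $\inf_{j\ge n}e_j$ form a norm-bounded increasing sequence in $X_0$. Hence $u\in X_0$ and $\|u\|\le|\mu|_++\varepsilon$.

Put $\alpha=1/m<1$. We claim that, for $0\le f\in X_0$,
$$\|f^{1-\alpha}e_j^\alpha-f^{1-\alpha}u^\alpha\|\to0.\tag{2.3}$$
For $R>0$ and $e\ge0$, we have pointwise
$$0\le f^{1-\alpha}e^\alpha-f^{1-\alpha}(e\wedge Rf)^\alpha\le R^{\alpha-1}e.$$
The functions $f^{1-\alpha}(e_j\wedge Rf)^\alpha$ are dominated by $R^\alpha f$, so they converge in norm to $f^{1-\alpha}(u\wedge Rf)^\alpha$. Letting $R\to\infty$ proves (2.3).

Start from $u=(u\cdots u)^{1/m}$ and replace its $m$ factors, one at a time, by vectors $e_j$ with large increasing indices. Each replacement changes the product arbitrarily little in norm, by (2.3) with $f$ the geometric mean of the other $m-1$ factors. Doing this for each block, we find $j_1<\dots<j_d$ such that
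$$g_i=\Big(\prod_{l\in I_i}e_{j_l}\Big)^{1/m}\quad\text{satisfies}\quad\|g_i-u\|\le\frac\varepsilon k\qquad(1\le i\le k).$$
Put $g=(\sum_ig_i^m)^{1/m}$. Since $g\le k^{1/m}u+\sum_i|g_i-u|$, we have
$$\|g\|\le k^{1/m}(|\mu|_++\varepsilon)+\varepsilon.\tag{2.4}$$

**Step 3. A pointwise estimate.** Let $\xi_1,\dots,\xi_d$ be independent random vectors with laws $\pi_{j_1},\dots,\pi_{j_d}$, and let $Z=\bigvee_i\bigwedge_{l\in I_i}\xi_l^+$. For almost every $\omega\in\Omega$ and all $t>0$, independence and Markov's inequality give
$$\mathbb P\big(Z(\omega)>t\big)\le\sum_{i=1}^k\prod_{l\in I_i}\frac{e_{j_l}(\omega)}t=\frac{g(\omega)^m}{t^m}.$$
Integrate against $qt^{q-1}\,dt$, using the bound $1$ for $t\le g(\omega)$. This yields
$$\mathbb EZ(\omega)^q\le\Big(1+\frac q{m-q}\Big)g(\omega)^q\le2g(\omega)^q.$$
By (2.2) and (1.1), $F_0\le\mathbb E\|Z\|+\varepsilon\le2M\|g\|+\varepsilon$. Now use (2.4) and let $\varepsilon\to0$. ∎

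**Lemma 2.3** *Let $\eta$ be a mean on $C$, let $k\ge1$ be an integer, and let $\Delta>0$ satisfy $|\eta|_++|\eta^{\wedge2^k}|_-\le\Delta$. Then there are $0\le j<k$ and $y\in C$ such that $\theta=\eta^{\wedge2^j}$ satisfies*
$$\theta_x\|x-y\|\le3M\Delta k^{-1/q},\qquad\|y\|\le4M\Delta.$$

*Proof.* Put $\theta_j=\eta^{\wedge2^j}$ and
$$a_j=(\theta_j)_y(\theta_j)_x\|(y-x)^+\|,\qquad b_j=(\theta_j)_y(\theta_j)_x\|(x-y)^+\|.$$
For $x_1,\dots,x_{2^k}\in C$, let $v_j$ be the infimum of the first $2^j$ vectors. Then $v_j-v_{j+1}=(v_j-v_j')^+$, where $v_j'$ is the infimum of the next $2^j$ vectors. Hence the iterated mean $\eta_{x_1}\cdots\eta_{x_{2^k}}$ of $\|v_j-v_{j+1}\|$ equals $a_j$. By (1.2),
$$\sum_{j<k}\|v_j-v_{j+1}\|\le Mk^{1-1/q}\|v_0-v_k\|\le Mk^{1-1/q}\big(\|v_0^+\|+\|v_k^-\|\big).$$
Taking the iterated mean gives $\sum_{j<k}a_j\le M\Delta k^{1-1/q}$. The infima of the *last* $2^j$ vectors give the same bound for $\sum_{j<k}b_j$.

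For some $j<k$, the mean $\theta=\theta_j$ therefore satisfies
$$\theta_y\theta_x\|x-y\|\le a_j+b_j\le2M\Delta k^{-1/q}.$$
So some $y\in C$ satisfies the first assertion. Since $\theta_k\preceq\theta\preceq\eta$, we have $|\theta|\le\Delta$. Thus $\|y\|\le|\theta|+\theta_x\|x-y\|\le4M\Delta$. ∎

From now on, $\Lambda$ is a left invariant mean on $S$, and
$$r(x)=\sup_{s\in S}\|T_sx-x\|.$$

**Lemma 2.4** *Suppose that the orbit of $y\in C$ has diameter at most $D$, and that $\|(T_sy-y)^+\|\le\delta$ for all $s\in S$. For every integer $n\ge1$ there is $t\in S$ with*
$$r(T_ty)\le(L+1)\big(L\delta+Mn^{-1/q}(D+nL\delta)\big).$$

*Proof.* Write $z_t=T_ty$. Since $T_t$ preserves order, $(z_{ts}-z_t)^+\le T_t(T_sy\vee y)-T_ty$. Hence
$$\|(z_{ts}-z_t)^+\|\le L\delta\qquad(s,t\in S).\tag{2.5}$$
Put $\gamma=Mn^{-1/q}(D+nL\delta)$. We claim that some $t$ satisfies $\|(z_t-z_{ts})^+\|\le\gamma$ for all $s$. Otherwise there are $t_0,\dots,t_n$ with $t_i\in t_{i-1}S$ such that each $u_i=(z_{t_{i-1}}-z_{t_i})^+$ has norm greater than $\gamma$. By (2.5), the vector
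$$\sum_{i=1}^nu_i=z_{t_0}-z_{t_n}+\sum_{i=1}^n(z_{t_i}-z_{t_{i-1}})^+$$
has norm at most $D+nL\delta$. Then (1.2) gives $\sum_i\|u_i\|\le n\gamma$, a contradiction.

For this $t$, left invariance and (2.5) give
$$\Lambda_s\|z_s-z_t\|=\Lambda_s\|z_{ts}-z_t\|\le L\delta+\gamma.$$
Using left invariance once more, we obtain for every $a\in S$
$$\|T_az_t-z_t\|\le\Lambda_s\big(\|T_az_t-T_az_s\|+\|z_{as}-z_t\|\big)\le(L+1)(L\delta+\gamma).\qquad∎$$

*Proof of Theorem 2.1.* **Only if part.** The orbit of a common fixed point is a singleton.

**If part.** We have $r(x)\le r(y)+(L+1)\|x-y\|$, so $r$ is finite and continuous on $C$. It suffices to find $K_0=K_0(q,M,L)$ such that every $x\in C$ admits $x'\in C$ with
$$\|x'-x\|\le K_0r(x),\qquad r(x')\le\tfrac12r(x).\tag{2.6}$$
Indeed, iterating (2.6) gives a Cauchy sequence. Its limit $p\in C$ satisfies $r(p)=0$ and (2.1) with $K=2K_0$.

If $r(x)=0$, take $x'=x$. Otherwise, conjugating by a translation and a positive dilation, we may assume that $x=0$ and $r(0)=1$. Then $\|T_sw\|\le L\|w\|+1$ for all $w\in C$.

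Call a mean $\nu$ *invariant* if $\nu(f\circ T_s)=\nu f$ for all $f$ and $s$. For an arbitrary mean $\nu$, the formula
$$(\mathcal R\nu)f=\Lambda_s\nu_wf(T_sw)$$
defines an invariant mean, and
$$|\mathcal R\nu|\le L|\nu|+1.\tag{2.7}$$
Order preservation gives $T_s(\bigwedge_iw_i)\le\bigwedge_iT_sw_i$ and $T_s(\bigvee_iw_i)\ge\bigvee_iT_sw_i$. Let $\nu$ be invariant and $f$ increasing. Applying invariance in each variable, we get
$$\nu^{\wedge n}(f\circ T_s)\le\nu^{\wedge n}f,\qquad\nu^{\vee n}(f\circ T_s)\ge\nu^{\vee n}f.\tag{2.8}$$
In particular, $\mathcal R(\nu^{\wedge n})\preceq\nu^{\wedge n}$ and $\nu^{\vee n}\preceq\mathcal R(\nu^{\vee n})$.

Let $m=\lceil2q^2\rceil$, and let $k\ge2q$ be an integer to be chosen below. Define three invariant means by
$$\mu f=\Lambda_sf(T_s0),\qquad\zeta=\mathcal R(\mu^{\wedge m}),\qquad\eta=\mathcal R(\zeta^{\vee k}).$$
We have $|\mu|\le1$ and $|\mu^{\wedge m}|\le m$, so $|\zeta|\le Lm+1$. Since $\zeta\preceq\mu^{\wedge m}$, Lemma 2.2 gives
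$$|\zeta^{\vee k}|_+\le\big|(\mu^{\wedge m})^{\vee k}\big|_+\le2Mk^{1/m}.$$
Also $|\zeta^{\vee k}|_-\le|\zeta|_-\le Lm+1$. By (2.7),
$$|\eta|_+\le|\eta|\le L\big(2Mk^{1/m}+Lm+1\big)+1.$$
Next, $\zeta^{\vee k}\preceq\eta$. The second inequality of Lemma 2.2, with $(k,2^k)$ in place of $(m,k)$, gives
$$\big|\eta^{\wedge2^k}\big|_-\le\big|(\zeta^{\vee k})^{\wedge2^k}\big|_-\le4M(Lm+1).$$
Thus Lemma 2.3 applies with $\Delta=c_1k^{1/m}$, where $c_1\ge1$ depends only on $q$, $M$ and $L$. Let $\theta$ and $y$ be given by that lemma.

The function $w\mapsto\|(w-y)^+\|$ is increasing, and $\theta$ is a $\wedge$-power of the invariant mean $\eta$. By (2.8), for every $s\in S$,
$$\begin{aligned}\|(T_sy-y)^+\|&\le\theta_w\|T_sy-T_sw\|+\theta_w\|(T_sw-y)^+\|\\&\le(L+1)\,\theta_w\|w-y\|\\&\le3(L+1)M\Delta k^{-1/q}=:\delta.\end{aligned}$$
Moreover, $\|T_sy\|\le4LM\Delta+1\le5LM\Delta$.

Apply Lemma 2.4 with $D=10LM\Delta$ and $n=\lceil k^{1/q}\rceil$. Here $n\delta\le6(L+1)M\Delta$ and $n^{-1/q}\le k^{-1/q^2}$. We obtain $x'=T_ty$ with
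$$\|x'\|\le5LMc_1k^{1/m},\qquad r(x')\le c_2\Delta k^{-1/q^2}\le c_1c_2k^{-1/(2q^2)},$$
where $c_2$ depends only on $M$ and $L$. Choose $k=k(q,M,L)$ so that the last expression is at most $1/2$. This proves (2.6). ∎

We return to (1.3). In the next two theorems the norm used for accretivity need not be a lattice norm.

**Theorem 2.5** *Let $X$ be a Banach lattice of finite cotype, endowed with any equivalent norm. Let $A$ be m-accretive for this norm, and suppose that $\mathcal J_1$ preserves order. Then each of the conditions* (A″), (C) *and* (D) *holds if and only if* (1.3) *has a solution. Moreover, $\overline{A(B)}\subset R(A)$ for every bounded set $B\subset X$.*

*Proof.* **If part.** A zero gives (A″) and (C) by Proposition 1.2, and it is a constant solution of (1.4).

**Only if part.** Under any of the three conditions, $\mathcal J_1$ has bounded orbits by Proposition 1.2. It is nonexpansive for the given norm, hence uniformly Lipschitzian for the lattice norm. Theorem 2.1, applied to its iterates on $C=X$, gives a fixed point, which is a zero of $A$.

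Finally, let $y\in\overline{A(B)}$. The m-accretive operator $A-y$ satisfies (C), and its resolvent $\mathcal J_1(\cdot+y)$ preserves order. Hence $y\in R(A)$. ∎

**Theorem 2.6** *Under the assumptions of Theorem 2.5, the set $A^{-1}(0)$ is nonempty and bounded if and only if it has a least and a greatest element. This is the case whenever* (B″) *holds.*

*Proof.* **If part.** Order intervals are bounded.

**Only if part.** If $p$ and $p'$ are zeros, then $\mathcal J_1(p\vee p')\ge p\vee p'$. The orbit of $p\vee p'$ is therefore increasing and bounded, and it converges to a zero above $p$ and $p'$. So $A^{-1}(0)$ is directed upwards. Being bounded and closed, it converges as a net to its greatest element. The least element is obtained symmetrically.

The last assertion follows from Proposition 1.2 and Theorem 2.5. ∎

## 3. Application to fixed point theory

For a single mapping, Theorem 2.1 takes the following form. As is customary for monotone nonexpansive mappings [6], the Lipschitz condition is imposed only on comparable pairs. No point is assumed to be comparable with its image.

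**Corollary 3.1** *Let $C$ be a closed sublattice of a Banach lattice of finite cotype, and let $T:C\to C$ preserve order. Suppose that, for some $L<\infty$, $\|T^nx-T^ny\|\le L\|x-y\|$ whenever $x\le y$ and $n\ge1$. If $T$ has a bounded orbit, then it has a fixed point.*

*Proof.* For arbitrary $x,y\in C$ we have $|T^nx-T^ny|\le T^n(x\vee y)-T^n(x\wedge y)$ and $x\vee y-x\wedge y=|x-y|$. Hence every $T^n$ is $L$-Lipschitz, and Theorem 2.1 applies. ∎

The next two consequences concern periodic and random forcing. Neither involves a compactness assumption.

**Corollary 3.2** *Let $X$ and $A$ be as in Theorem 2.5. Suppose that all resolvents of $A$ preserve order and that $\overline{D(A)}$ is a sublattice. Let $f\in L^1_{\rm loc}([0,\infty);X)$ be $\tau$-periodic. If $u'+Au\ni f$ has a bounded mild solution on $[0,\infty)$, then it has a $\tau$-periodic one.*

*Proof.* The mapping $u(0)\mapsto u(\tau)$ is a nonexpansive self-mapping of $\overline{D(A)}$ [3, Chapter 4]. It preserves order because the implicit Euler approximations do. It has a bounded orbit, so Corollary 3.1 gives a fixed point. ∎

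**Corollary 3.3** *Let $X$ be a separable Banach lattice of finite cotype, and let $\sigma$ be an automorphism of a probability space $\Omega$. Let $F_\omega:X\to X$ be order-preserving, with $\omega\mapsto F_\omega x$ measurable for each $x$. Suppose that the mappings $F^n_\omega=F_{\sigma^{n-1}\omega}\cdots F_\omega$ have a common Lipschitz constant and that $\sup_n\mathbb E\|F_\omega^n0\|<\infty$. Then some $v\in L^1(\Omega;X)$ satisfies $F_\omega v(\omega)=v(\sigma\omega)$ almost surely.*

*Proof.* By Minkowski's inequality, $L^1(\Omega;X)$ is $q$-concave whenever $X$ is. Apply Corollary 3.1 to $(Tv)(\omega)=F_{\sigma^{-1}\omega}v(\sigma^{-1}\omega)$, for which the orbit of $0$ is bounded. ∎

We finish by examining the hypotheses. Alspach's mapping shows that the sublattice in Corollary 3.1 cannot be replaced by a weakly compact convex set. The next example, a variant of the constructions of Alspach [1] and Sine [19], shows that order preservation cannot be omitted, even on the whole of $L^1$.

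**Example 3.4** Let $\Omega=([-1,1]\times\{-1,1\})^{\mathbb N}$ carry the product of the uniform probability measures. Write its points as $\omega=((t_n,\epsilon_n))_{n\ge1}$, and let $\sigma$ be the shift. On $L^1(\Omega)$ define
$$(Tf)(\omega)=\epsilon_1\operatorname{sgn}\big(f(\sigma\omega)-t_1\big).$$
Since $\frac12\int_{-1}^1|\operatorname{sgn}(a-t)-\operatorname{sgn}(b-t)|\,dt\le|a-b|$, the mapping $T$ is nonexpansive. Also $\|Tf\|=1$ for all $f$. Hence $A=I-T$ is m-accretive and satisfies (A″) with $\rho=1$ and $z=\bar x=0$.

Suppose that $Tf=f$. Then $|f|=1$, so $f=\epsilon_1\,(f\circ\sigma)$ and $\mathbb Ef=0$. By iteration, $f=\epsilon_1\cdots\epsilon_n\,(f\circ\sigma^n)$. The conditional expectation of $f$ on the first $n$ coordinates therefore vanishes for every $n$. This forces $f=0$, a contradiction. Thus $A$ has no zero.

**Example 3.5** The Lipschitz constants of the iterates must be controlled, even in $\mathbb R^3$. Put $e=(1,1,1)$ and $\ell(x)=x_1+x_2+x_3$. Let $Q$ be the projection onto $H=\ker\ell$ along $e$. In linear coordinates on $H$, define
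$$\Phi(a,b)=\big(-a,\ b+(1-|a|)^+\big).$$
This Lipschitz mapping has the periodic orbit $(\pm1,0)$ and no fixed point. For sufficiently large $c\ge1$, the Lipschitz mapping $Tx=\Phi(Qx)+c\,\ell(x)e$ preserves order. It agrees with $\Phi$ on $H$, so it has a bounded orbit. Since $\ell(Tx)=3c\,\ell(x)$, a fixed point would lie in $H$. Hence there is none.

Finally, the hypothesis on the space is the weakest possible among those inherited by ultrapowers and closed vector sublattices.

**Corollary 3.6** *Let $X$ be a Banach lattice and $\mathcal U$ a free ultrafilter on $\mathbb N$. Then $X$ has finite cotype if and only if, in every closed vector sublattice of the ultrapower $X_{\mathcal U}$, every m-accretive operator with order-preserving resolvents that satisfies* (A″) *has a zero.*

*Proof.* **Only if part.** Finite cotype passes to ultrapowers and subspaces, so Theorem 2.5 applies.

**If part.** Suppose that $X$ does not have finite cotype. The disjoint copies of $\ell_\infty^n$ recalled in Subsection 1.1 give a closed vector sublattice of $X_{\mathcal U}$ that is order isometric to $c_0$. On $c_0$ put
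$$Tx=(1,\psi(x_1),\psi(x_2),\dots),\qquad\psi(a)=\max\{-1,\min\{a,1\}\}.$$
This mapping is nonexpansive and order-preserving, and $\|Tx\|=1$. As in Example 3.4, $A=I-T$ is m-accretive and satisfies (A″). Its resolvents preserve order, because $\mathcal J_\lambda x$ is the limit of the iterates of $w\mapsto(x+\lambda Tw)/(1+\lambda)$. A zero of $A$ would have all coordinates equal to $1$, which is impossible in $c_0$. ∎

Corollary 3.6 does not say that finite cotype is necessary for an individual lattice. We do not know whether the existence assertions of Theorems 2.1 and 2.5 hold in every Banach lattice that contains no copy of $c_0$.
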